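# Why Alternate? The Number of Dense Steps and Dense Phases Needed for Sparse Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** AC/DC training (Peste et al., 2021) obtains a sparse model by switching repeatedly between compressed and dense phases. We ask how many dense steps, and how many switches, any training method needs. We answer both questions up to constant factors for smooth, strongly convex losses with a $k^*$-sparse minimizer, when $k^*$ is large. Let $\kappa$ be the condition number and $\epsilon$ the accuracy. Call a step dense if more than $k$ weights are active, where $2k^*\le k\le c\kappa k^*$, and put $P=\min\{\log(1/\epsilon),\kappa k^*/k\}$. Every randomized method needs $\Omega(\sqrt\kappa P)$ dense steps, even with exponentially many exact, full gradients at sparse points. Unless it uses $\Omega(P)$ separate dense phases, it needs $\Omega(\sqrt\kappa\log(1/\epsilon))$ dense steps, the cost of fully dense training. One fixed schedule attains $O(\sqrt\kappa P)$ dense steps in $O(P)$ dense phases, for all these $k$ at once.

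## 1 Introduction

Sparse training aims to produce an accurate sparse model without paying for a dense training run. Methods such as SET [12], RigL [4] and Top-KAST [8] keep the weights sparse in every forward pass and adjust the mask as they go. The AC/DC method of Peste, Iofinova, Vladu and Alistarh [16] instead restores all the weights periodically, trains the dense model for a while, and prunes it again.

The dense phases dominate the cost of AC/DC. Its authors suggest that they may be necessary, but their analysis does not show this. It shrinks the step size until a dense phase imitates one step of iterative hard thresholding (IHT), a method that never evaluates the loss at a dense point. Nor does it explain why the dense steps should be spread over many phases.

This leads to the following question. *If the loss has a sparse minimizer and compressed steps are essentially free, how many dense steps are needed, and in how many separate phases?*

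**Contributions.** We determine both numbers for smooth, strongly convex losses, the setting of Theorem 2 in [16].

- *Dense steps are necessary.* Below sparsity of order $\kappa k^*$, the required number is $\Theta(\sqrt\kappa\min\{\log(1/\epsilon),\kappa k^*/k\})$. The lower bound is unconditional and permits any rule for choosing weights and masks.
- *Alternation is necessary.* To save more than a constant factor over dense training, a method must enter $\Omega(\kappa k^*/k)$ separate dense phases.
- *One schedule is optimal at every sparsity level in this range.* It is fixed in advance, does not depend on $k$, takes the optimal total number of steps, and returns a model with at most $k^*$ nonzeros.

## 2 Related Work

Under restricted smoothness and strong convexity, IHT converges in $O(\kappa\log(1/\epsilon))$ steps with $O(\kappa^2k^*)$ nonzeros [7, 16]. Axiotis and Sviridenko [1] reduced the sparsity to $O(\kappa k^*)$. Lin and Xiao [10] obtained accelerated rates with sparse iterates for the Lasso. Our main concern is the range $k\ll\kappa k^*$, where these guarantees do not apply.

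The closest work in motivation is that of Nittala et al. [15]. They shorten the dense phases of AC/DC, or replace them by sparse rewiring, with good empirical results. Their convergence theorem assumes $k\ge C\kappa^2k^*$ and accurate compressed gradients. Srinivas et al. [18] study cyclical pruning and ask how sparsity schedules should be set. We know of no earlier lower bound on the number of dense steps or dense phases.

Existing lower bounds concern other resources. Lin, Mirrokni and Woodruff [9] show, under a small-set expansion hypothesis, that polynomial-time algorithms for sparse least squares cannot guarantee output sparsity $O(\kappa^{1-\gamma}k^*)$ for any fixed $\gamma>0$. The sparsity bounds for Frank–Wolfe methods [6] use problems with no accurate sparse solution. In our instances the global minimizer is sparse, and dense gradient descent finds it easily.

We use several known tools. The lower bound builds on the chain of linear functions of Nemirovski and Yudin [13], smoothed by infimal convolution [5] and hidden by randomization [19]. The algorithm combines Nesterov's acceleration [14], growth along large gradient entries [4], and the $\ell_1$ error bounds of greedy approximation [2, 17]. Its schedule resembles the universal restart strategy of Luby, Sinclair and Zuckerman [11].

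## 3 The Cost of Decompression

### 3.1 Background and Assumptions

Let $f:\mathbb R^N\to\mathbb R$ be differentiable. We write $\|\cdot\|$ for the Euclidean norm and $\theta_U$ for $\theta$ with the entries outside $U$ set to zero. The operator $T_k$ keeps the $k$ entries of largest magnitude [3].

**Steps and phases.** In each *step*, a method chooses a mask $U\subseteq[N]$ and weights $\theta$ supported in $U$. It receives $f(\theta)$ and the full gradient $\nabla f(\theta)$. Its choices may be adaptive and randomized, and computation is unrestricted. A step is *$k$-dense* if $|U|>k$. A *$k$-dense phase* is a maximal run of consecutive $k$-dense steps.

In this model, IHT, RigL and error-feedback methods run at sparsity $k$ make no $k$-dense steps.

**Analytical assumptions.**

1. The function $f$ has a global minimizer $\theta^*$ with $\|\theta^*\|_0\le k^*$.
2. For some $\beta\ge\alpha>0$ and all $x,y$ with $\|x-y\|_0\le K$,
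$$\tfrac\alpha2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac\beta2\|y-x\|^2 .$$

Given $\epsilon\in(0,1)$, a method *succeeds* if its output satisfies $\|\hat\theta-\theta^*\|\le\epsilon\|\theta^*\|$. Set
$$\kappa=\beta/\alpha,\qquad L=\lceil\log_2(1/\epsilon)\rceil,\qquad P(k)=\min\{L,\ \kappa k^*/k\}.$$

Our main result holds under the strongest form of Assumption 2, namely $K=N$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $2k^*\le k\le c\kappa k^*$, $N\ge8k$ and $L\ge12$, and let $Q\ge1$ satisfy*
$$k^*\ge C\kappa^2L\ln(\kappa LQ).\tag{1}$$
*Suppose a randomized method makes at most $Q$ steps and succeeds with probability at least $2/3$ on every $f$ satisfying Assumptions 1 and 2 with $K=N$. Then for some such $f$, with probability at least $1/2$, its run contains all of the following:*

1. *at least $c\sqrt\kappa\,P(k)$ steps that are $k$-dense;*
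2. *either at least $cP(k)$ phases that are $k$-dense, or at least $c\sqrt\kappa L$ steps that are $k$-dense;*
3. *at least $c\sqrt\kappa L$ steps in total.*

For fixed $\kappa$ and $\epsilon$, condition (1) allows $Q=e^{\Omega(k^*)}$. Methods that always stay $k$-sparse therefore need exponentially many steps. The theorem covers constant densities, such as $k=N/10$. In higher dimension, (1) can be weakened (Appendix A.4).

### 3.2 An Optimal Alternating Schedule

Our algorithm works in rounds. Each round prunes the best point found so far to $k^*$ weights, then runs accelerated gradient descent on a growing mask. Every second round grows twice as fast as the base rate, every fourth round four times as fast, and so on.

Let $\tau=\lceil16\sqrt\kappa\rceil$, let $H$ be the least power of two with $H\ge2L$, and let $s=172k^*/H$. For $p\ge1$, let $\nu(p)$ be the largest power of two dividing $p$, and put $\nu(0)=H$.

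> **Algorithm 1.** Set $\theta=0$. For $p=0,1,\dots,H$:
>
> 1. *Compress.* Set $x_0=z_0=T_{k^*}(\theta)$, $U_0=\operatorname{supp}(x_0)$ and $r=\lceil\tau s\,\nu(p)\rceil$.
> 2. *Grow.* For $t=1,\dots,\tau$, evaluate $g=\nabla f(y_t)$ with mask $U_{t-1}$, where
> $$y_t=\tfrac{t-1}{t+1}x_{t-1}+\tfrac2{t+1}z_{t-1}.$$
> Form $U_t$ by adding to $U_{t-1}$ the indices of the $\min\{r,N\}$ largest entries of $|g|$. Set
> $$x_t=y_t-\tfrac1\beta g_{U_t},\qquad z_t=z_{t-1}-\tfrac t{4\beta}g_{U_t}.$$
> 3. *Compare.* Evaluate $f(x_\tau)$ with mask $U_\tau$. If $f(x_\tau)<f(\theta)$, set $\theta=x_\tau$.
>
> Return $T_{k^*}(\theta)$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold with $K=5\cdot10^4\kappa k^*$. Algorithm 1 succeeds in $O(\sqrt\kappa L)$ steps, with masks of size at most $K$. Simultaneously for every $k\ge\max\{2k^*,68\sqrt\kappa\}$, it has $O(\sqrt\kappa P(k))$ steps and $O(P(k))$ phases that are $k$-dense.*

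**Discussion.** In the range of Theorem 1, the two theorems determine the trade-off between dense phases and dense steps.

| Dense phases allowed | Dense steps, necessary and sufficient |
|---|---|
| None | Success within $Q$ steps cannot be guaranteed |
| At least one, but fewer than $cP(k)$ | $\Theta(\sqrt\kappa L)$ |
| A large constant times $P(k)$, or more | $\Theta(\sqrt\kappa P(k))$ |

The middle row is attained by dense training followed by pruning. When $k\le\kappa k^*/L$, compressed phases save at most a constant factor. For larger $k$, the number of dense steps stops depending on the accuracy, provided the method alternates.

In AC/DC itself, a compressed step sees the gradient only on its mask. Theorem 1 applies to that weaker model as well. Algorithm 1 can be run in it when $k$ is at least twice the threshold of Theorem 2. Use the full mask in the $O(P(k))$ rounds whose masks can exceed $k/2$. In the other rounds, assemble each gradient from $O(N/k)$ steps with masks of size at most $k$. The bounds on dense steps and phases keep the same order.

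## 4 Conclusion, Limitations, and Future Work

Both dense phases and their repetition are needed already for strongly convex losses, and a fixed alternating schedule uses the optimal amount of each.

These are worst-case results with large constants. They assume exact gradients and convexity, so they make no claim about a particular neural network. The lower bound requires large $k^*$, and its hard function depends on $k$. We have not determined the optimal counts for $k^*\le k<2k^*$ or for stochastic gradients.

## Appendix A: Proofs

### A.1 Overview

A quadratic is determined by $N+1$ steps at $1$-sparse points, so the classical quadratic examples cannot prove Theorem 1. We use a smoothed maximum of quadratics, arranged in $\Theta(L)$ stages at geometrically decreasing scales. Each stage hides $\Theta(\sqrt\kappa)$ directions, which are revealed one at a time.

Some stages are *locked*. In these, the minimizer places positive mass on $m=\Theta(k/\kappa)$ random coordinates out of $\Theta(k)$. A sparse query misses most of them, and the answer says only that mass is missing outside some small sets. Since this holds for almost every choice of the hidden coordinates, the query reveals essentially nothing. There is room for $\Theta(\kappa k^*/k)$ locks, and spacing them evenly forces alternation.

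For Theorem 2, we show that the mask sizes needed at the different scales, beyond the first $k^*$ weights and rounding, sum to $O(\kappa k^*)$. The schedule accommodates any sequence with that sum.

### A.2 Dense Steps and Dense Phases Are Necessary

**Parameters.** Put $B=\kappa-1$, $\lambda=1/64$ and
$$M=\lfloor L/8\rfloor,\qquad I=\lfloor\sqrt{B/5120}\rfloor,\qquad \eta=\frac1{56I},\qquad\delta=\frac{\eta}{4\sqrt I},$$
$$d=\Big\lfloor\frac{k^*}{2(M+1)I}\Big\rfloor,\quad b=\Big\lfloor\frac B{2880}\Big\rfloor,\quad m=\Big\lceil\frac{6k}b\Big\rceil,\quad J=\min\Big\{M,\Big\lfloor\frac{k^*}{2m}\Big\rfloor\Big\}.$$
The hypotheses give $\kappa\ge2/c$ and $b\le k$. For small $c$ and large $C$, the integer parameters are positive, and
$$I=\Theta(\sqrt\kappa),\qquad m=\Theta(k/\kappa),\qquad J=\Theta(P(k)),\qquad 6k\le mb\le7k.$$
The stages are $0,\dots,M$. The *locked* stages are $a\lfloor M/J\rfloor$ for $0\le a<J$.

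**The minimizer.** Choose a set $W$ of $mb$ coordinates, split into $m$ groups of size $b$. Outside $W$, choose disjoint blocks $V_{j,i}$ of size $d$, for $0\le j\le M$ and $1\le i\le I$. This uses at most $8k$ coordinates. Draw the following vectors independently.

- The unit vector $v_{j,i}$ has independent uniform entries $\pm d^{-1/2}$ on $V_{j,i}$ and is zero elsewhere.
- For locked $j$, the unit vector $w_j$ equals $m^{-1/2}$ at one uniform coordinate of each group and is zero elsewhere. For unlocked $j$, put $w_j=0$.

Define
$$c_j=\sum_{l<j}\lambda^l\Big(w_l+I^{-1/2}\sum_{i=1}^Iv_{l,i}\Big),\qquad\theta^*=c_{M+1},\qquad u_j(y)=\frac{y-c_j}{\lambda^j}.$$
Then $\|\theta^*\|_0\le(M+1)Id+Jm\le k^*$.

Throughout, $S$ ranges over subsets of $W$ with $|S|\le mb/4$, and
$$p_S(u)=m^{-1/2}\sum_{e\in W\setminus S}u_e .$$
For $j<l\le M+1$, summing geometric series shows that $D=u_j(c_l)$ satisfies
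$$\|D\|\le\tfrac32,\qquad\langle v_{j,i},D\rangle=I^{-1/2},\qquad p_S(w_j)\le p_S(D)\le\tfrac{64}{63}.\tag{2}$$

**The function.** The *tests* of stage $j$ are the convex functions
$$\omega(u)=\sqrt{1+\|u\|^2}-4,\qquad\chi_{j,i}(u)=2-\tfrac iI-4\sqrt I\langle v_{j,i},u\rangle,\qquad\ell_{j,S}(u)=a_j-12p_S(u),$$
where $a_j=4$ for locked $j$ and $a_j=-2$ otherwise. Call $\ell_{j,S}$ *valid* if $\ell_{j,S}(w_j)\le-2$. All the other tests are valid by definition. By (2),
$$\psi(u_j(c_l))\le-2\quad\text{for every valid test }\psi\text{ of stage }j\text{ and every }l>j.\tag{3}$$

A test $\psi$ of stage $j$ defines the *piece*
$$q(y)=\lambda^{2j}\big(\tfrac12\|u_j(y)\|^2+20\,\psi(u_j(y))\big).$$
Let $h$ be the maximum of $\frac12\|y-\theta^*\|^2$ and the pieces of all valid tests. Let $f$ be its Moreau envelope:
$$f(x)=\min_y\big\{h(y)+\tfrac B2\|x-y\|^2\big\}.$$
The minimizing $y$, called the *proximal point*, is characterized by $B(x-y)\in\partial h(y)$. It satisfies $\nabla f(x)=B(x-y)$.

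The function $h$ is $1$-strongly convex. By (2) and (3), every valid piece is negative at $\theta^*$. Hence $\theta^*$ minimizes $h$, and therefore $f$. The conjugate of $f$ is the conjugate of $h$ plus $\|\cdot\|^2/(2B)$, so $f$ is $B$-smooth and $B/(B+1)$-strongly convex. Thus $(\beta/B)f$ satisfies Assumptions 1 and 2 with $K=N$. We omit this known scale factor.

**Surrogates.** For $0\le j<M$ and $0\le i\le I$, let $h_{j,i}$ be the maximum of:

- the pieces of all valid tests of stages before $j$;
- the stage-$j$ pieces of $\omega$, of $\chi_{j,1},\dots,\chi_{j,i}$, and of *every* $\ell_{j,S}$, valid or not.

This function does not depend on $w_j,w_{j+1},\dots$. Nor does it depend on any *later* vector $v$, meaning one whose index follows $(j,i)$ lexicographically.

Fix a query $x$, and let $y$ be its proximal point for $h_{j,i}$. Put $u=u_j(y)$, and let $\Psi$ be the largest value at $u$ of the stage-$j$ tests used in $h_{j,i}$. There is a probability vector $\mu$ on the pieces attaining $h_{j,i}(y)$ such that
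$$B(x-y)=\sum_q\mu_q\nabla q(y).\tag{4}$$
The gradients of the pieces of the tests $\ell_{j,S}$ differ only on $W$. By Carathéodory's theorem, we may choose $\mu$ to be positive on at most $mb+1$ of them. We fix such a choice as a function of $x$ and the pieces of $h_{j,i}$.

Say that a vector $v$ with block $V$ is *incoherent* with a point $x$ if $|\langle v,x\rangle|\le\delta\|x_V\|$.

**Lemma 1.** *Suppose that either (a) $i\ge1$ and $v_{j,i}$ is incoherent with $x$, or (b) stage $j$ is locked and $\|x\|_0\le k$. Then*
$$\Psi\ge2-\frac{i+1/4}{I}.\tag{5}$$

*Proof.* We may assume $\Psi<3$. The test $\omega$ then gives $\|u\|<7$.

A piece $q$ of stage $l$ with test $\psi$ has gradient $y-c_l+20\lambda^l\nabla\psi(u_l(y))$. On coordinates where $c_0,\dots,c_j$ all vanish, both $y-c_l$ and $\nabla\omega(u_l(y))$ are positive multiples of $y$. Hence (4) gives a number $\gamma\ge1$ such that, on every such coordinate $e$,
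$$x_e=\gamma y_e+\frac{20}B\sum_{q:\ \psi_q\text{ affine}}\mu_q\lambda^{l(q)}\,\partial_e\psi_q.\tag{6}$$

(a) Write $v=v_{j,i}$ and $V=V_{j,i}$. The only affine test involving $V$ is $\chi_{j,i}$. So (6) gives
$$\lambda^{-j}x_V=\gamma u_V-\sigma v,\qquad 0\le\sigma\le80\sqrt I/B.$$
Incoherence yields $\gamma\langle v,u\rangle-\sigma\le\delta(\gamma\|u\|+\sigma)$, and hence $\langle v,u\rangle\le7\delta+2\sigma$. Therefore
$$\Psi\ge\chi_{j,i}(u)\ge2-\frac iI-7\eta-\frac{640I}B\ge2-\frac iI-\frac1{8I}-\frac1{8I}.$$

(b) We show that $\Psi<3$ is impossible. Since $a_j=4$, it implies $p_S(u)>1/12$ for every $S$.

Consider a valid $\ell_{l,S}$ with $l<j$. The point $u_l(y)=u_l(c_j)+\lambda^{j-l}u$ has norm at most $2$. By (3) and $p_S(u)>0$, the test is at most $-2$ there. Its piece is therefore at most $-38\lambda^{2l}$. The stage-$j$ piece of $\omega$ is at least $-60\lambda^{2j}$, which is larger. So no such $\ell_{l,S}$ contributes to (6).

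Now take $S=W\cap(\operatorname{supp}x\cup\operatorname{supp}c_j)$. It has size at most $k+k^*\le mb/4$. For $e\in W\setminus S$, we have $x_e=0$, and $c_0,\dots,c_j$ vanish at $e$ because the $w_l$ are nonnegative. Thus (6) gives $u_e\le240/(B\sqrt m)$. Summing,
$$p_S(u)\le240\,b/B\le1/12,$$
a contradiction. ∎

**Lemma 2.** *Suppose that (5) holds, that every later vector $v$ is incoherent with $y$, and that every $\ell_{j,S}$ with positive weight in (4) is valid. Then $f$ and the Moreau envelope of $h_{j,i}$ have the same value and gradient at $x$.*

*Proof.* We first show that every piece of $h$ absent from $h_{j,i}$ has value at $y$ at most
$$\lambda^{2j}\big(\tfrac12\|u\|^2+20\Psi\big)\le h_{j,i}(y).$$
The hypotheses and the definition of $\Psi$ give, for all $S$ and all later $v$,
$$\Psi\ge\tfrac34,\qquad\|u\|\le\Psi+4,\qquad-12p_S(u)\le\Psi+2,\qquad4\sqrt I|\langle v,u\rangle|\le\eta(\Psi+4).$$

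*Stage $j$.* For $i'>i$, we have $\chi_{j,i'}(u)\le2-(i+1)/I+\eta(\Psi+4)$. The expression $\Psi-\eta(\Psi+4)$ increases with $\Psi$. By (5) it is at least
$$2-\frac{i+1/4}I-6\eta\ge2-\frac{i+1}I.$$
Hence $\chi_{j,i'}(u)\le\Psi$.

*Stages $l>j$.* Put $\rho=\lambda^{l-j}\le1/64$ and $D=u_j(c_l)$. The piece of a test $\psi$, divided by $\lambda^{2j}$, equals
$$\tfrac12\|u-D\|^2+20\rho\cdot\rho\,\psi\big((u-D)/\rho\big).\tag{7}$$
By (2),
$$\tfrac12\|u-D\|^2\le\tfrac12\|u\|^2+\tfrac32(\Psi+4)+\tfrac98\le\tfrac12\|u\|^2+11\Psi.\tag{8}$$
The quantity $\rho\,\psi((u-D)/\rho)$ is at most:

- $\|u-D\|\le\Psi+11/2$, for $\omega$;
- $2\rho+\eta(\Psi+4)$, for $\chi_{l,i'}$, because $\langle v_{l,i'},D\rangle=0$;
- $4\rho+\Psi+2+12\cdot\frac{64}{63}$, for $\ell_{l,S}$.

Each bound is at most $\Psi+15\le21\Psi$. Since $11+420/64<20$, expression (7) is at most $\frac12\|u\|^2+20\Psi$. The remaining function $\frac12\|y-\theta^*\|^2$ is covered by (8) with $l=M+1$.

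Thus $h(y)\le h_{j,i}(y)$. The pieces with positive weight in (4) belong to $h$ and attain $h_{j,i}(y)$. It follows that $h(y)=h_{j,i}(y)$ and $B(x-y)\in\partial h(y)$. So $y$ is also the proximal point for $h$. ∎

**Proof of Theorem 1.** Run the method against a simulated oracle, which draws the random vectors only when it needs them. Its state $(j,i)$ starts at $(0,0)$. Call a step *productive* if it is $k$-dense or the current stage is unlocked. The oracle handles a step as follows.

1. If the step is productive, increase $i$ by one and draw $v_{j,i}$.
2. Answer with the Moreau envelope of $h_{j,i}$.
3. If $i=I$, draw $w_j$ and move to state $(j+1,0)$.

The simulation ends when the method halts or the state reaches $(M,0)$. All remaining vectors are then drawn.

At each moment, the undrawn vectors are independent of the simulation so far. By Hoeffding's inequality, an undrawn $v$ fails to be incoherent with an already determined point with probability at most
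$$\pi=2e^{-d\delta^2/2}.$$
In an unlocked stage, every $\ell_{j,S}$ is valid. In a locked stage, $p_S(w_j)$ is an average of $m$ independent indicators, with expectation $1-|S|/(mb)\ge3/4$. Validity means $p_S(w_j)\ge1/2$. So a test selected before $w_j$ is drawn is invalid with probability at most $e^{-m/8}$.

Call the simulation *good* if the following hold:

- at each productive step, the new $v_{j,i}$ is incoherent with the query;
- at each step, the incoherence and validity hypotheses of Lemma 2 hold;
- if the method halts before state $(M,0)$, every $v_{M,i}$ is incoherent with its output.

A union bound shows that the simulation fails to be good with probability at most
$$(Q+1)\big[(M+1)I\pi+(mb+1)e^{-m/8}\big].\tag{9}$$
Here $d\delta^2=\Omega(k^*/(\kappa^2L))$, $m\ge k^*/\kappa$, and $(mb+1)e^{-m/8}=O(\kappa e^{-m/16})$. By (1), expression (9) is at most $1/6$ when $C$ is large.

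On a good simulation, Lemmas 1 and 2 show inductively that the simulated run agrees with the run on $f$. Suppose the method halts before state $(M,0)$. On $V_{M,i}$, the minimizer equals $\lambda^MI^{-1/2}v_{M,i}$. Incoherence on these $I$ blocks gives
$$\|\hat\theta-\theta^*\|\ge\sqrt{1-\delta^2}\,\lambda^M\ge\tfrac12\,2^{-3L/4}>3\cdot2^{-L}\ge\epsilon\|\theta^*\|,$$
so the method fails.

Consequently, with probability at least $2/3-1/6=1/2$, the true run completes stages $0,\dots,M-1$. It then contains at least $MI$ steps, of which at least $JI$ are $k$-dense. This gives claims 1 and 3.

For claim 2, let $t_0<\dots<t_{J-1}$ be the steps that complete the locked stages. They are $k$-dense, and consecutive ones are at least $\lfloor M/J\rfloor I$ steps apart. If there are at most $J/2$ dense phases, then at least $J/2$ consecutive pairs lie within a single phase. The number of dense steps is then at least
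$$\tfrac J2\lfloor M/J\rfloor I\ge MI/4.$$

These conclusions hold jointly with probability at least $1/2$ over the random $f$ and the method's coins. By averaging, they do so for some fixed $f$. ∎

### A.3 Convergence of the Alternating Schedule

If $\theta^*=0$, all iterates are zero and only the mask count below is needed. Otherwise, write $\Delta(x)=f(x)-f(\theta^*)$. The masks in round $p$ have size at most
$$k^*+\tau+\tau^2s\,\nu(p).\tag{10}$$
We have $\tau\le17\sqrt\kappa$ and $s\nu(p)\le172k^*$. Hence the union of any mask with $\operatorname{supp}\theta^*$ has size at most $K$, and Assumption 2 applies to all pairs of points used below.

**Lemma 3.** *In any round, with $\Lambda=\|\theta^*_{U_0^c}\|_1$,*
$$\Delta(x_\tau)\le\frac\alpha{64}\Big(\|x_0-\theta^*\|^2+\frac{\tau\Lambda^2}r\Big).$$

*Proof.* Put $A_t=t(t+1)/(8\beta)$ and $\Phi_t=A_t\Delta(x_t)+\frac12\|z_t-\theta^*\|^2$. Fix $t$, and write $a=A_t-A_{t-1}=t/(4\beta)$, $U=U_t$ and $g=\nabla f(y_t)$. Note that $A_ty_t=A_{t-1}x_{t-1}+az_{t-1}$. Smoothness, convexity and the update of $z_t$ give, respectively,
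$$\begin{aligned}
A_t\Delta(x_t)&\le A_t\Delta(y_t)-\tfrac{A_t}{2\beta}\|g_U\|^2,\\
A_t\Delta(y_t)&\le A_{t-1}\Delta(x_{t-1})+a\langle g,z_{t-1}-\theta^*\rangle,\\
\tfrac12\|z_t-\theta^*\|^2&=\tfrac12\|z_{t-1}-\theta^*\|^2-a\langle g_U,z_{t-1}-\theta^*\rangle+\tfrac{a^2}2\|g_U\|^2.
\end{aligned}$$
The vector $z_{t-1}$ is supported in $U$, and $A_t/(2\beta)\ge a^2$. The growth rule ensures $\|g_{U^c}\|_\infty\le\|g_U\|/\sqrt r$. Adding the three relations,
$$\Phi_t-\Phi_{t-1}\le-a\langle g_{U^c},\theta^*\rangle-\tfrac{a^2}2\|g_U\|^2\le\frac{a\|g_U\|\Lambda}{\sqrt r}-\tfrac{a^2}2\|g_U\|^2\le\frac{\Lambda^2}{2r}.$$
Sum over $t$ and use $A_\tau\ge32/\alpha$. ∎

To measure how much growth each scale needs, define for $j\ge0$
$$R_j=2^{1-j}\|\theta^*\|,\qquad n_j=R_j^{-2}\max\big\{\|\theta^*_E\|_1^2:\ E\subseteq[N],\ \|\theta^*_E\|\le R_j\big\}.$$
By Cauchy–Schwarz, each $n_j$ is at most $k^*$. The next lemma, proved in Appendix A.4, bounds their sum by the same order.

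**Lemma 4.** $\sum_{j\ge0}n_j\le43k^*$.

**Proof of Theorem 2.** Say that $\theta$ has *reached level $j$* if $\Delta(\theta)\le\frac\alpha2(R_j/2)^2$. This implies $\|\theta-\theta^*\|\le R_j/2$. The comparison step ensures that a level, once reached, is never lost.

Suppose a round $p$ starts with $\|\theta-\theta^*\|\le R_j/2$. Since $T_{k^*}(\theta)$ is a nearest $k^*$-sparse vector to $\theta$,
$$\|x_0-\theta^*\|\le2\|\theta-\theta^*\|\le R_j.$$
In particular, $\|\theta^*_{U_0^c}\|\le R_j$, so $\Lambda^2\le n_jR_j^2$. If $s\nu(p)\ge n_j$, Lemma 3 gives $\Delta(x_\tau)\le\alpha R_j^2/32$, and level $j+1$ is reached.

Round $0$ starts at distance $R_0/2$ and has $s\nu(0)\ge n_0$, so it reaches level $1$. Let $e_j$ be the least power of two that is at least $\max\{1,n_j/s\}$. Any $e_j$ consecutive rounds contain one with $s\nu(p)\ge n_j$. By Lemma 4, the number of further rounds needed to reach level $L+1$ is at most
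$$\sum_{j=1}^Le_j\le L+\frac2s\sum_jn_j\le L+\frac H2\le H.$$
The output is therefore within $R_{L+1}\le\epsilon\|\theta^*\|$ of $\theta^*$. The total number of steps is $(H+1)(\tau+1)=O(\sqrt\kappa L)$.

Now fix $k\ge\max\{2k^*,68\sqrt\kappa\}$, so that $k^*+\tau\le3k/4$. By (10), round $p$ can contain a $k$-dense step only if $\nu(p)>k/(4\tau^2s)$. Among $p=1,\dots,H$, the number of such rounds is at most
$$4\tau^2sH/k=688\,\tau^2k^*/k.$$
Including round $0$ at most doubles this count, because $\nu(0)=\nu(H)$. There are also only $H+1=O(L)$ rounds, so $O(P(k))$ rounds contain dense steps. Each has $\tau+1$ steps. Each meets at most one dense phase, since masks only grow within a round. ∎

### A.4 Deferred Proofs

**Proof of Lemma 4.** For $t\in\{2^a:a\in\mathbb Z\}$, let $G(t)=\sum_{i:\,|\theta^*_i|\le t}|\theta^*_i|$. Each nonzero coordinate contributes at most $2$ to $\sum_tG(t)/t$, so this sum is at most $2k^*$.

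Let $t_j$ be the least such $t$ with $tG(t)\ge R_j^2$. It exists because $G$ vanishes for small $t$ and is a positive constant for large $t$. Suppose $\|\theta^*_E\|\le R_j$. The entries of magnitude at most $t_j/2$ contribute at most $G(t_j/2)<2R_j^2/t_j$ to $\|\theta^*_E\|_1$. The larger entries contribute at most $2R_j^2/t_j$. Thus $n_j\le16R_j^2/t_j^2$.

For fixed $t$, the numbers $R_j^2$ with $t_j=t$ are at most $tG(t)$ and decrease by factors of at least four. Their sum is at most $\frac43tG(t)$. Therefore
$$\sum_jn_j\le\frac{64}3\sum_t\frac{G(t)}t\le\frac{128}3k^*\le43k^*.\qquad∎$$

**Theorem 1 for smaller $k^*$.** Condition (1) can be replaced by
$$k^*\ge C\big(\sqrt\kappa L+\kappa\ln(\kappa Q)\big)\qquad\text{and}\qquad N\ge8k+CQL^2\kappa^{5/2}.$$
Take $d=\lceil12(Q+1)(M+1)I/\delta^2\rceil$, and let each $v_{j,i}$ be a uniformly random standard basis vector of its block. The blocks fit in $[N]$, and $\|\theta^*\|_0\le(M+1)I+Jm\le k^*$. At most $\delta^{-2}$ entries of a vector exceed $\delta$ times its norm, so we may use $\pi=1/(d\delta^2)$. Each of the two contributions to (9) is then at most $1/12$. The rest of the proof is unchanged. ∎
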